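\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Second-Moment Correlation Inequalities and Stability for Increasing Functions on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

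\begin{abstract}
The log-free form of Talagrand's correlation inequality fails in general. Chang and Chen proved it for pairs of functions whose second derivatives all have the same sign. We give a sharp bound that needs no sign condition: for any two increasing Boolean functions and any product measure on $\{0,1\}^n$,
\[
\Cov(f,g)\ge \frac{W^2}{W+2\Delta}.
\]
Here $W$ is the Level-1 inner product, equal to $\frac14\sum_i\Inf_i[f]\Inf_i[g]$ under the uniform measure. The term $\Delta$ is a weighted count of the pairs of coordinates on which the second derivatives of $f$ and $g$, taken at independent points, have opposite signs. Equality holds for every AND against every OR. The same method gives a sharp stability theorem for the Harris--Kleitman inequality: under the uniform measure, the edges along which both functions change can be covered by a set of measure at most $2\,\Cov(f,g)$. As an application, any two monotone properties of the random graph $G(v,1/2)$ have covariance at least $c\,\Var(f)\Var(g)(\log v)^4/v^2$, and this order is best possible. The main step bounds the deficit in the Harris--Kleitman inequality from below by the rank of a bipartite graph without $4$-cycles.

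\vspace{10pt}
\noindent\textbf{Keywords:} Correlation inequalities, Influences, Stability, Rank method, Graph properties

\vspace{10pt}
\noindent\textbf{Mathematics Subject Classification:} 06E30; 60C05; 05C80
\end{abstract}

\section{Introduction}

Let $\mu$ be the product measure on $\{0,1\}^n$ under which $x_i=1$ with probability $p_i\in(0,1)$, and put $q_i=1-p_i$. Expectations, variances and covariances refer to $\mu$. The \emph{uniform} measure is the case $p_1=\dots=p_n=\frac12$. A function $f:\{0,1\}^n\to\mathbb R$ is \emph{increasing} if each of its derivatives
\[
\partial_if(x):=f(x^{(i\to1)})-f(x^{(i\to0)})
\]
is nonnegative, where $x^{(i\to b)}$ is $x$ with its $i$-th coordinate set to $b$. It is \emph{Boolean} if it takes values in $\{0,1\}$. For Boolean $f$ and $g$ we write
\[
\Inf_i[f]:=\Prob[\partial_if\ne0],\qquad {\rm I}[f]:=\sum_{i=1}^n\Inf_i[f],\qquad \I[f,g]:=\sum_{i=1}^n\Inf_i[f]\Inf_i[g].
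\]

By the Harris--Kleitman inequality~\cite{Harris,Kleitman}, increasing functions have nonnegative covariance. For increasing Boolean functions and the uniform measure, Talagrand~\cite{Talagrand} proved that
\begin{equation}\label{eq:talagrand}
\Cov(f,g)\ge c\cdot\frac{\I[f,g]}{\log(e/\I[f,g])},
\end{equation}
and that the logarithm cannot be dropped. This leads to the following question~\cite[Problem 6.1]{KKM}.

\begin{prob}[Kalai--Keller--Mossel]\label{prob:KKM}
Which conditions on increasing Boolean functions $f,g$ guarantee that $\Cov(f,g)\ge c\cdot\I[f,g]$ under the uniform measure?
\end{prob}

With $c=\frac14$, this is the ``dream relation'' of Friedgut, Kahn, Kalai and Keller~\cite{FKKK}. Chang and Chen~\cite{CC} proved it when $f$ and $g$ are both supermodular or both submodular, that is, when all second derivatives $\partial_{ij}=\partial_i\partial_j$ of the two functions have one common sign. For Boolean functions this is a strong hypothesis. The nonconstant increasing supermodular ones are exactly the ANDs of sets of variables, and the submodular ones are the ORs. We replace the sign condition by a measure of how often it fails.

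\begin{defn}\label{def:WD}
Let $f,g$ be increasing Boolean functions, and let $X,Y$ be independent samples from $\mu$. Set
\begin{align*}
W[f,g]&:=\sum_{i=1}^np_iq_i\,\Inf_i[f]\Inf_i[g],\\
\Delta[f,g]&:=\sum_{1\le i<j\le n}p_iq_ip_jq_j\,\Prob\big[\partial_{ij}f(X)\,\partial_{ij}g(Y)<0\big].
\end{align*}
\end{defn}

Thus $W[f,g]$ is the Level-1 part of the covariance, and it equals $\frac14\I[f,g]$ under the uniform measure.

\begin{theorem}\label{thm:main}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing, and let $\mu$ be any product measure. With $W=W[f,g]$ and $\Delta=\Delta[f,g]$,
\begin{equation}\label{eq:main}
\Cov(f,g)\ge\frac{W^2}{W+2\Delta}\qquad\text{and}\qquad \Cov(f,g)\ge W-\Delta .
\end{equation}
The fraction is read as $0$ when $W=0$.
\end{theorem}

Under the uniform measure, the condition $\Delta\le KW$ therefore answers Problem~\ref{prob:KKM} with $c=1/(4+8K)$. The case $K=0$ contains the Boolean theorem of~\cite{CC}, with its optimal constant. Conversely, every pair that violates the dream relation by a large factor must have a proportionally large ratio $\Delta/W$.

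\begin{remark}
The first bound in~\eqref{eq:main} is an equality whenever $f$ is the AND of a set $S$ of variables and $g$ is the OR of a set $T$. Indeed, if $k=|S\cap T|\ge1$ and $\gamma=\prod_{i\in S}p_i\prod_{i\in T}q_i$, then
\[
\Cov(f,g)=\gamma,\qquad W=k\gamma,\qquad \Delta=\binom k2\gamma .
\]
So the constant $1/(4+8K)$ is optimal whenever $2K$ is an integer. On the other hand, the condition $\Delta=O(W)$ is only sufficient. For two copies of majority, $\Delta/W$ has order $n$, and~\eqref{eq:talagrand} is the better bound.
\end{remark}

Our second result concerns stability. Two increasing Boolean functions are uncorrelated only if they depend on disjoint sets of variables, and then no edge of the cube lies in the boundary of both. We show that this last property is robust. For an edge $e=\{y,x\}$ in direction $i$, with $y_i=0$ and $x_i=1$, write
\[
\partial_ef:=f(x)-f(y),\qquad c(e):=p_iq_i\big(\mu(x)+\mu(y)\big).
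\]

\begin{theorem}\label{thm:matching}
Let $f,g:\{0,1\}^n\to\mathbb R$ be increasing, and let $\mu$ be any product measure. For every matching $\mathcal M$ in the hypercube graph,
\begin{equation}\label{eq:matching}
\Cov(f,g)\ge\sum_{e\in\mathcal M}c(e)\,\partial_ef\,\partial_eg .
\end{equation}
\end{theorem}

By the law of total covariance, \eqref{eq:matching} says that $f$ and $g$ remain nonnegatively correlated after each is averaged over the edges of $\mathcal M$. The averaged functions need not be increasing.

\begin{theorem}[Stability of the Harris--Kleitman inequality]\label{thm:stability}
Let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing, and let $\mu$ be uniform.
\begin{enumerate}
\item[(a)] There is a set of measure at most $2\,\Cov(f,g)$ that meets every edge along which both $f$ and $g$ change.
\item[(b)] Let $N(x):=\sum_i\partial_if(x)\partial_ig(x)$ be the number of coordinates that are pivotal for both functions at $x$. If $N\not\equiv0$, then
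\[
\Cov(f,g)\ge\frac14\cdot\frac{(\E N)^2}{\E[N^2]}.
\]
\end{enumerate}
Both constants are optimal, as $f=g=x_1$ shows.
\end{theorem}

These bounds detect correlation that influences cannot see. For two copies of the tribes function, (b) has constant order. Any bound in terms of influences alone is $O(\log n/n)$ there, because tribes and its dual have the same influences and covariance of that order~\cite[Section 7]{FKKK}.

We next apply the second-moment bound to symmetric functions. Call a transitive permutation group on $[n]$, $n\ge2$, \emph{$D$-separated} if for each $i$ every orbit of the stabilizer of $i$ on $[n]\setminus\{i\}$ has at least $D$ elements. A doubly transitive group is $(n-1)$-separated. A \emph{monotone graph property} on $v$ vertices is an increasing Boolean function of the $n=\binom v2$ edge indicators that is invariant under relabelling the vertices. The stabilizer of an edge has two orbits on the other edges, of sizes $2(v-2)$ and $\binom{v-2}{2}$, so this action is $2(v-2)$-separated for $v\ge7$. We say that a Boolean function has \emph{width at most $k$} if it is computed by a DNF or by a CNF of width at most $k$.

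\begin{theorem}\label{thm:symmetric}
Let $\mu$ be uniform, and let $f,g:\{0,1\}^n\to\{0,1\}$ be increasing and invariant under a $D$-separated group. Suppose that both have width at most $k$ and variance at least $\varepsilon>0$. Then, for a universal constant $C$,
\[
\Cov(f,g)\ge\frac14\cdot\frac{\I[f,g]}{1+Ck^2\log^2(n/\varepsilon)/D}.
\]
In particular, $\Cov(f,g)\ge(\frac14-o(1))\,\I[f,g]$ for monotone graph properties of width $o(\sqrt v/\log v)$ and variance $v^{-O(1)}$.
\end{theorem}

Transitivity alone is not enough: tribes and its dual have width $O(\log n)$ and lose the full logarithm in~\eqref{eq:talagrand}. Finally, with no assumption on the width, we determine how weakly two monotone graph properties can be correlated.

\begin{theorem}\label{thm:graphs}
There is a universal $c>0$ such that any two monotone graph properties $f,g$ on $v\ge2$ vertices satisfy, in $G(v,1/2)$,
\begin{equation}\label{eq:graphs}
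\Cov(f,g)\ge c\cdot\Var(f)\Var(g)\,\frac{(\log v)^4}{v^2}.
\end{equation}
For infinitely many $v$ there are two such properties with variances at least $\frac15$ and covariance $O((\log v)^4/v^2)$.
\end{theorem}

The proof of Theorem~\ref{thm:graphs} also uses a correlation inequality of Chang, Liu and Liu~\cite{CLL} and a lemma from the proof of the Friedgut--Kalai threshold conjecture~\cite{OAI}. For variances bounded away from zero, inserting the influence bound of~\cite{OAI} into~\eqref{eq:talagrand} gives only $(\log v)^3/v^2$.

\subsection{Related Work}

The inequalities in the next two paragraphs concern the uniform measure.

Keller~\cite{Keller} proved that the dream relation holds on average over all pairs from any family of increasing functions. Keller, Mossel and Sen~\cite{KMS} found a coordinatewise variant of~\eqref{eq:talagrand}, and Kalai, Keller and Mossel~\cite{KKM} refined both bounds under regularity assumptions. Second-order information was brought in by Eldan~\cite{Eldan}. In the form given by Chang, Li, Wang and Wang~\cite[Theorem 1.6]{CLWW}, his inequality reads
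\[
\Cov(f,g)\ge\frac{W}{16}\min\left\{\frac1{\sqrt{\log\big(e\sqrt{\Var(f)\Var(g)}/W\big)}},\ \frac{W}{(-W_2)_+}\right\},
\]
where $W_2=\frac1{16}\sum_{i<j}\E[\partial_{ij}f(X)\,\partial_{ij}g(Y)]$ is the Level-2 inner product. The square root of the logarithm is needed even when $W_2=0$~\cite[Proposition 1.7]{CLWW}. Our $\Delta$ is obtained from $W_2$ by taking the negative part inside the expectation. Theorem~\ref{thm:main} shows that this change removes the logarithm altogether. The idea that pointwise signs of second derivatives are what matters comes from Chang and Chen~\cite{CC}.

Chang, Liu and Liu~\cite{CLL} recently proved Chv\'atal's conjecture by a dimension-counting argument; see also Keevash~\cite{Keevash} and Ellis, Filmus and Friedgut~\cite{EFF}. Their Theorem~1.4 is the earlier result closest to Theorem~\ref{thm:main}. It implies $\Cov(f,g)\ge2\sum_{|S\cap T|\text{ odd}}\hat f(S)^2\hat g(T)^2$. Since $\one[k\text{ odd}]\ge k-k(k-1)$, one can deduce that
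\[
\Cov(f,g)\ge\frac18\,\I[f,g]-\frac1{64}\sum_{i<j}\Prob[\partial_{ij}f\ne0]\,\Prob[\partial_{ij}g\ne0].
\]
This gives another route to log-free bounds when the second derivatives of $f$ and $g$ rarely overlap, as in Theorem~\ref{thm:symmetric}, with half the leading constant. It does not use signs, and so it does not contain the theorem of~\cite{CC}. Being a function of the squared Fourier coefficients, their bound also cannot distinguish $g$ from its dual, as Theorem~\ref{thm:stability} does.

Several of our tools are borrowed. Linear algebra on antipodal pairs in subcubes goes back to Reimer's proof of the van den Berg--Kesten conjecture~\cite{Reimer}, and the dimension count in Lemma~\ref{lem:rank} is closely related to that of~\cite{CLL}. Bounding a rank by two traces is standard~\cite{Alon}. Barak, Dvir, Wigderson and Yehudayoff~\cite{BDWY} combined it with Sinkhorn's matrix scaling~\cite{Sinkhorn}. What we add is that the common boundary of two increasing functions is a graph without $4$-cycles whose rank is at most a Harris--Kleitman deficit. For exact equality cases in correlation inequalities, see Chan and Pak~\cite{CP}.

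\medskip\noindent\emph{Organization.} Section~\ref{sec:prelim} fixes notation and records elementary facts. Section~\ref{sec:lower} proves the rank inequality and deduces Theorems~\ref{thm:main}, \ref{thm:matching} and~\ref{thm:stability}; it uses no Fourier analysis. Section~\ref{sec:symmetry} proves Theorems~\ref{thm:symmetric} and~\ref{thm:graphs}. Section~\ref{sec:remarks} shows that Theorem~\ref{thm:main} fails for real-valued functions and poses a problem.

\section{Preliminaries}\label{sec:prelim}

We regard $\partial_if$ and $\partial_{ij}f$ as functions on the whole cube. We write $|x|=\sum_ix_i$, and $\bar x$ for the coordinatewise complement of $x$. The \emph{dual} of a Boolean function $g$ is $g^*(x):=1-g(\bar x)$. It is increasing whenever $g$ is.

\subsection{Fourier Analysis on the Hypercube}

In this subsection $\mu$ is uniform. Put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\E[f\chi_S]$. Parseval's identity gives
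\begin{equation}\label{eq:parseval}
\E[\partial_if\,\partial_ig]=4\sum_{S\ni i}\hat f(S)\hat g(S),\qquad \E[(\partial_{ij}f)^2]=16\sum_{S\ni i,j}\hat f(S)^2\quad(i\neq j).
\end{equation}
In particular, ${\rm I}[f]=4\sum_S|S|\hat f(S)^2\ge4\Var(f)$ for Boolean $f$.

The heat semigroup is $P_tf=\sum_Se^{-t|S|}\hat f(S)\chi_S$. Equivalently, $P_tf(x)=\E f(Z)$, where the bits $Z_i$ are independent and $\Prob[Z_i=x_i]=(1+e^{-t})/2$. We shall need the following standard gradient bound.

\begin{fact}\label{fact:gradient}
If $f$ is increasing and Boolean, then for all $x$ and all $t>0$,
\[
0\le\partial_iP_tf(x)\le1\qquad\text{and}\qquad\sum_{i=1}^n\big(\partial_iP_tf(x)\big)^2\le\frac{e^{-2t}}{1-e^{-2t}}.
\]
\end{fact}

\begin{proof}
With $Z$ as above, $\partial_iP_tf(x)=e^{-t}\,\E[\partial_if(Z)]$, which gives the first claim. Each $Z_i$ has variance $\sigma^2=(1-e^{-2t})/4$, and $\Cov(f(Z),Z_i)=\sigma^2\,\E[\partial_if(Z)]$. By Bessel's inequality, $\sigma^2\sum_i\E[\partial_if(Z)]^2\le\Var(f(Z))\le\frac14$.
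\end{proof}

\subsection{Second Derivatives and the Common Boundary}

There are six increasing Boolean functions of two variables: two constants, two dictators, AND and OR. Checking them gives the next fact.

\begin{fact}\label{fact:square}
Let $f$ be increasing and Boolean, and let $i\ne j$. Then $\partial_{ij}f(x)=1$ if $f$ restricts to AND on the $(i,j)$-square through $x$, $\partial_{ij}f(x)=-1$ if it restricts to OR, and $\partial_{ij}f(x)=0$ otherwise.
\end{fact}

\begin{defn}
The \emph{common boundary} $G(f,g)$ of two increasing Boolean functions is the bipartite graph with parts $\{f=g=0\}$ and $\{f=g=1\}$ whose edges are the edges of the cube between these parts.
\end{defn}

\begin{fact}\label{fact:C4}
The graph $G(f,g)$ has no $4$-cycle.
\end{fact}

\begin{proof}
A $4$-cycle in the cube is a two-dimensional face, so it contains a path $x<x'<x''$. A Boolean function cannot increase strictly along both edges of this path.
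\end{proof}

The \emph{rank} of a bipartite graph is the real rank of its biadjacency matrix. We write $\sum_{e\sim e'}$ for a sum over unordered pairs of distinct edges that share a vertex, and we call these \emph{adjacent pairs}.

\begin{lemma}\label{lem:trace}
Let $G$ be a bipartite graph with no $4$-cycle.
\begin{enumerate}
\item[(a)] Let $a$ be a nonnegative function on the vertices, and put $w(e)=a(x)a(y)$ for $e=\{y,x\}$. Then
\[
\rank G\ge2\sum_ew(e)-\sum_ew(e)^2-2\sum_{e\sim e'}w(e)w(e').
\]
\item[(b)] The rank of $G$ is at least the number of edges minus the number of adjacent pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiply the row or column of each vertex $z$ in the biadjacency matrix by $\sqrt{a(z)}$, call the result $B$, and put $A=BB^{\sf T}$. Every eigenvalue $\lambda$ of $A$ is real, so $2\lambda-\lambda^2\le\one[\lambda\ne0]$. Hence
\[
\rank G\ge\rank A\ge2\tr A-\tr A^2 .
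\]
Clearly $\tr A=\sum_ew(e)$. Moreover, $\tr A^2=\sum_{y,x,y',x'}B_{yx}B_{y'x}B_{y'x'}B_{yx'}$. As there is no $4$-cycle, each nonzero term has $y=y'$ or $x=x'$. The terms with both equalities contribute $\sum_ew(e)^2$, and those with exactly one contribute $2\sum_{e\sim e'}w(e)w(e')$.

(b) The rank is additive over connected components. A component with $m\ge1$ edges has rank at least $1$. Its line graph is connected, so it has at least $m-1$ adjacent pairs.
\end{proof}

\section{Lower Bounds for Correlation}\label{sec:lower}

\subsection{A Rank Inequality}

For Boolean functions $f,g$ on a cube $\{0,1\}^R$, define the \emph{deficit}
\[
\delta(f,g):=\sum_{x\in\{0,1\}^R}f(x)\big(g(x)-g(\bar x)\big).
\]
Since $g^*(x)-g^*(\bar x)=g(x)-g(\bar x)$, we have $\delta(f,g^*)=\delta(f,g)$.

\begin{lemma}[Rank inequality]\label{lem:rank}
If $f,g:\{0,1\}^R\to\{0,1\}$ are increasing, then
\[
\rank G(f,g)\le\delta(f,g)\qquad\text{and}\qquad\rank G(f,g^*)\le\delta(f,g).
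\]
\end{lemma}

\begin{proof}
The second inequality is the first one applied to $g^*$. For the first, let $H$ be the matrix with rows indexed by $\{y:g(y)=0\}$, columns indexed by $\{x:f(x)=1\}$, and entries $H(y,x)=\one[y\le x]$. We estimate its rank in two ways.

\emph{Upper bound.} We have $y\le x$ exactly when $0$ is the only point below both $y$ and $\bar x$. Therefore
\[
H(y,x)=\sum_{s\in\{0,1\}^R}(-1)^{|s|}\,\one[s\le y]\,\one[s\le\bar x].
\]
The term of each $s$ is a matrix of rank at most one. If it is nonzero, then $s\le y$ for some row $y$ and $\bar s\ge x$ for some column $x$. By monotonicity, $g(s)=0$ and $f(\bar s)=1$. Counting such $s$ gives
\begin{equation}\label{eq:upper}
\rank H\le\sum_xf(x)\big(1-g(\bar x)\big).
\end{equation}

\emph{Lower bound.} Write $Q_{ab}=\{f=a,\ g=b\}$. The rows of $H$ are indexed by $Q_{10}\cup Q_{00}$ and its columns by $Q_{10}\cup Q_{11}$. For $t>0$, multiply row $y$ by $t^{-|y|}$ and column $x$ by $t^{|x|}$. The $(y,x)$ entry becomes $1$ if $y=x$, it becomes $t$ if $y<x$ is an edge of the cube, and it is $O(t^2)$ otherwise as $t\to0$. The case $y=x$ occurs only inside $Q_{10}$.

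Now divide the rows in $Q_{00}$ by $t$. The resulting matrix has the same rank as $H$, and as $t\to0$ it converges to a block matrix
\[
\begin{pmatrix}\mathrm{Id}&0\\ \ast&M\end{pmatrix},
\]
where $\mathrm{Id}$ is the identity on $Q_{10}$ and $M$ is the biadjacency matrix of $G(f,g)$. Rank cannot increase in a limit, so
\begin{equation}\label{eq:lower}
\rank H\ge|Q_{10}|+\rank M=\sum_xf(x)\big(1-g(x)\big)+\rank G(f,g).
\end{equation}
Comparing~\eqref{eq:upper} and~\eqref{eq:lower} proves the lemma.
\end{proof}

To pass from deficits to covariances, we split the space of pairs $(x,y)\in\{0,1\}^n\times\{0,1\}^n$ into \emph{fibres} according to the value of $x+y\in\{0,1,2\}^n$. On a fibre $F$, the set $R=\{i:x_i\ne y_i\}$ is fixed, and so is the common value $z$ of $x$ and $y$ outside $R$. The points of $F$ are the pairs
\[
x=(u,z),\qquad y=(\bar u,z),\qquad u\in\{0,1\}^R .
\]
They all have the same mass under $\mu\otimes\mu$, which we denote by $m(F)$. Put $f_F(u)=f(u,z)$ and $g_F(u)=g(u,z)$. These functions are increasing when $f$ and $g$ are. Since $\Cov(f,g)=\E[f(X)(g(X)-g(Y))]$ for independent $X$ and $Y$,
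\begin{equation}\label{eq:fibres}
\Cov(f,g)=\sum_Fm(F)\,\delta(f_F,g_F).
\end{equation}
Inserting the second inequality of Lemma~\ref{lem:rank} into~\eqref{eq:fibres} will give Theorem~\ref{thm:main}. Inserting the first will give Theorems~\ref{thm:matching} and~\ref{thm:stability}.

\subsection{The Swap Graph and the Proof of Theorem~\ref{thm:main}}

Let $f,g$ be increasing and Boolean. Their \emph{swap graph} $\Gamma$ has vertex set $\{0,1\}^n\times\{0,1\}^n$. It has an edge in direction $i$ between
\[
\big(x^{(i\to1)},y^{(i\to0)}\big)\quad\text{and}\quad\big(x^{(i\to0)},y^{(i\to1)}\big)\qquad\text{whenever }\ \partial_if(x)=\partial_ig(y)=1 .
\]
Each edge lies in a single fibre $F$, and hence so does each adjacent pair of edges. We give such an edge or pair the mass $m(F)$. For a vertex set $\mathcal U$, let $W_{\mathcal U}$ and $\Delta_{\mathcal U}$ be the total masses of the edges and of the adjacent pairs in the induced subgraph $\Gamma[\mathcal U]$.

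\begin{prop}\label{prop:swap}
For every vertex set $\mathcal U$ with $W_{\mathcal U}>0$,
\[
\Cov(f,g)\ge\frac{W_{\mathcal U}^2}{W_{\mathcal U}+2\Delta_{\mathcal U}}\qquad\text{and}\qquad\Cov(f,g)\ge W_{\mathcal U}-\Delta_{\mathcal U}.
\]
\end{prop}

\begin{proof}
At the point of a fibre $F$ with parameter $u$, we have $f(x)=f_F(u)$ and $1-g(y)=g_F^*(u)$. Raising $u_i$ from $0$ to $1$ increases these two values by $\partial_if(x)$ and $\partial_ig(y)$, respectively. So the edges of $\Gamma$ inside $F$ are exactly those of $G(f_F,g_F^*)$. By~\eqref{eq:fibres} and Lemma~\ref{lem:rank},
\[
\Cov(f,g)\ge\sum_Fm(F)\,\rank G(f_F,g_F^*).
\]
By Fact~\ref{fact:C4}, Lemma~\ref{lem:trace}(a) applies in each fibre. Taking $a=\sqrt\lambda\,\one_{\mathcal U}$ with $\lambda\ge0$, we obtain
\[
\Cov(f,g)\ge2\lambda W_{\mathcal U}-\lambda^2(W_{\mathcal U}+2\Delta_{\mathcal U}).
\]
The choice $\lambda=W_{\mathcal U}/(W_{\mathcal U}+2\Delta_{\mathcal U})$ gives the first bound. The second follows in the same way from Lemma~\ref{lem:trace}(b), because passing to an induced subgraph does not increase the rank.
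\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W=0$, both bounds follow from the Harris--Kleitman inequality. Otherwise take $\mathcal U$ to be the whole vertex set. It suffices to check that $W_{\mathcal U}=W$ and $\Delta_{\mathcal U}=\Delta$.

Count each edge in direction $i$ at its endpoint with $x_i=1$. The total mass of these edges is
\[
\Prob\big[X_i=1,\ Y_i=0,\ \partial_if(X)=\partial_ig(Y)=1\big]=p_iq_i\,\Inf_i[f]\Inf_i[g].
\]
Summing over $i$ gives $W_{\mathcal U}=W$.

Two adjacent edges have distinct directions $i,j$, and we count them at their common vertex $(x,y)$. There are two cases.
\begin{itemize}
\item Suppose that $f(x)=1$ and $g(y)=0$. Both edges are present exactly when $x_i=x_j=1$, $y_i=y_j=0$, lowering either coordinate of $x$ changes $f$, and raising either coordinate of $y$ changes $g$. Then $f$ is an AND and $g$ is an OR on the respective squares. By Fact~\ref{fact:square}, these vertices have total mass
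\[
p_ip_jq_iq_j\,\Prob[\partial_{ij}f=1]\,\Prob[\partial_{ij}g=-1].
\]
\item Suppose that $f(x)=0$ and $g(y)=1$. Both edges are present exactly when $x_i=x_j=0$, $y_i=y_j=1$, $f$ is an OR and $g$ is an AND on the respective squares. These vertices have total mass
\[
q_iq_jp_ip_j\,\Prob[\partial_{ij}f=-1]\,\Prob[\partial_{ij}g=1].
\]
\end{itemize}
Adding the two cases and summing over $i<j$ gives $\Delta_{\mathcal U}=\Delta$.
\end{proof}

\subsection{Matrix Scaling and the Proofs of Theorems~\ref{thm:matching} and~\ref{thm:stability}}

For an edge $e=\{y,x\}$ in direction $i$ with $x_i=1$, we have $c(e)=q_i\mu(x)=p_i\mu(y)$. Consequently, for either endpoint $z$ of $e$ and $Y\sim\mu$,
\begin{equation}\label{eq:conductance}
\Prob[Y_i\ne z_i]=\frac{c(e)}{\mu(z)},\qquad\text{and}\qquad\frac1{c(e)}=\frac1{\mu(x)}+\frac1{\mu(y)}.
\end{equation}
The second identity is the source of the sharp constants below.

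\begin{prop}\label{prop:degrees}
Let $f,g$ be increasing and Boolean, and let $a:\{0,1\}^n\to[0,\infty)$. For each edge $e=\{y,x\}$ of $G(f,g)$ put $r(e)=c(e)a(x)a(y)$, and let $d(z)=\sum_{e\ni z}r(e)$. Then
\[
\Cov(f,g)\ge\sum_{z\in\{0,1\}^n}\left(d(z)-\frac{d(z)^2}{\mu(z)}\right).
\]
\end{prop}

\begin{proof}
Projecting a pair onto its first member identifies each fibre $F$ with a subcube of $\{0,1\}^n$. Under this identification, $G(f_F,g_F)$ is the part of $G(f,g)$ inside that subcube.

The fibres whose subcube contains a given point $z$ are the fibres of the pairs $(z,z')$, one for each $z'\in\{0,1\}^n$. The fibre of $(z,z')$ has $m(F)=\mu(z)\mu(z')$, and its subcube contains the edge at $z$ in direction $i$ exactly when $z'_i\ne z_i$. By~\eqref{eq:conductance} and independence,
\[
\sum_{F\supseteq e}m(F)=c(e),\qquad\sum_{F\supseteq e\cup e'}m(F)=\frac{c(e)c(e')}{\mu(z)}\quad\text{for distinct edges }e,e'\ni z.
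\]
Combine~\eqref{eq:fibres} with the first inequality of Lemma~\ref{lem:rank}, and apply Lemma~\ref{lem:trace}(a) in each fibre with the weights $a$. This gives
\[
\Cov(f,g)\ge2\sum_er(e)-\sum_e\frac{r(e)^2}{c(e)}-\sum_z\frac1{\mu(z)}\Big(d(z)^2-\sum_{e\ni z}r(e)^2\Big).
\]
The terms $r(e)^2$ cancel by the second identity in~\eqref{eq:conductance}. Finally, $2\sum_er(e)=\sum_zd(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Both sides of~\eqref{eq:matching} are bilinear in $(f,g)$ and vanish when either function is constant. Every increasing function is a constant plus a nonnegative combination of increasing Boolean functions. So we may assume that $f$ and $g$ are Boolean. After discarding the edges that contribute zero, we may also assume that $\mathcal M$ is a nonempty matching in $G(f,g)$. We must show that $\Cov(f,g)\ge\sum_{e\in\mathcal M}c(e)$.

Let $V$ be the set of points covered by $\mathcal M$, and let $e_z$ be the edge of $\mathcal M$ at $z\in V$. Let $E$ be the set of all edges of $G(f,g)$ inside $V$. For $\alpha\in\mathbb R^V$, define
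\[
\varphi(\alpha):=\sum_{e=\{y,x\}\in E}c(e)\exp(\alpha_x+\alpha_y)-\sum_{e=\{y,x\}\in\mathcal M}c(e)(\alpha_x+\alpha_y).
\]
Since $\mathcal M\subseteq E$ and $\exp(s)\ge s$, we have $\varphi\ge0$. For $\eta>0$, let $\alpha^\eta$ minimize $\varphi(\alpha)+\eta\|\alpha\|^2$, where the norm is Euclidean. Then $\eta\|\alpha^\eta\|^2\le\varphi(0)$, and so
\[
\|\nabla\varphi(\alpha^\eta)\|=2\eta\|\alpha^\eta\|\le2\sqrt{\eta\,\varphi(0)}\longrightarrow0\qquad\text{as }\eta\to0 .
\]

Apply Proposition~\ref{prop:degrees} with $a(z)=\exp(\alpha_z^\eta)$ on $V$ and $a=0$ elsewhere. Then $d$ vanishes outside $V$. For $z\in V$, the $z$-th coordinate of $\nabla\varphi(\alpha^\eta)$ is $d(z)-c(e_z)$, so $d(z)\to c(e_z)$. Letting $\eta\to0$ and using~\eqref{eq:conductance}, we conclude that
\[
\Cov(f,g)\ge\sum_{e=\{y,x\}\in\mathcal M}\left(2c(e)-\frac{c(e)^2}{\mu(x)}-\frac{c(e)^2}{\mu(y)}\right)=\sum_{e\in\mathcal M}c(e).\qedhere
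\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Under the uniform measure, $c(e)=2^{-n-1}$ for every edge. By Theorem~\ref{thm:matching}, every matching in $G(f,g)$ has at most $2^{n+1}\Cov(f,g)$ edges. K\H{o}nig's theorem gives a vertex cover of at most this size, which proves (a).

For (b), apply Proposition~\ref{prop:degrees} with the constant weight $a=\sqrt{2\lambda}$. The degree of $z$ in $G(f,g)$ is $N(z)$, so $d(z)=\lambda2^{-n}N(z)$. Hence $\Cov(f,g)\ge\lambda\,\E N-\lambda^2\,\E[N^2]$. Take $\lambda=\E N/(2\E[N^2])$.
\end{proof}

\section{Correlation under Symmetry}\label{sec:symmetry}

\subsection{Large Orbits and the Proof of Theorem~\ref{thm:symmetric}}

Symmetry spreads the second derivatives over many pairs of coordinates, and this makes $\Delta$ small. We use the following estimate twice.

\begin{lemma}\label{lem:orbits}
Let $(\alpha_{ij})_{i\ne j}$ and $(\beta_{ij})_{i\neq j}$ be nonnegative arrays indexed by $[n]$, the first of which is invariant under a $D$-separated group. If $\sum_{j\ne i}\alpha_{ij}\le A$ and $\sum_{j\ne i}\beta_{ij}\le B$ for all $i$, then $\sum_{i\ne j}\alpha_{ij}\beta_{ij}\le nAB/D$.
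\end{lemma}

\begin{proof}
Each value $\alpha_{ij}$ occurs at least $D$ times in row $i$, so $\alpha_{ij}\le A/D$.
\end{proof}

Suppose that all $p_i$ equal $p$, and let $q=1-p$. For a nonconstant increasing Boolean function $f$, set
\[
\kappa[f]:=\frac{pq}{{\rm I}[f]}\sum_{i\ne j}\Prob[\partial_{ij}f\ne0].
\]

\begin{prop}\label{prop:kappa}
Suppose that all $p_i$ equal $p$. If $f,g$ are nonconstant increasing Boolean functions that are invariant under a $D$-separated group, then
\[
\Cov(f,g)\ge\frac{pq\,\I[f,g]}{1+\kappa[f]\kappa[g]/(pqD)}.
\]
\end{prop}

\begin{proof}
By transitivity, $W=pq\,\I[f,g]=pq\,{\rm I}[f]{\rm I}[g]/n$. Also, each row of the array $\alpha_{ij}=\Prob[\partial_{ij}f\ne0]$ has sum $\kappa[f]{\rm I}[f]/(npq)$, and likewise for $\beta_{ij}=\Prob[\partial_{ij}g\ne0]$. By Lemma~\ref{lem:orbits},
\[
2\Delta\le(pq)^2\sum_{i\ne j}\alpha_{ij}\beta_{ij}\le\frac{\kappa[f]\kappa[g]\,{\rm I}[f]{\rm I}[g]}{nD}=\frac{\kappa[f]\kappa[g]}{pqD}\,W .
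\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
We use a standard consequence of H\aa stad's switching lemma~\cite[Section 4.4]{ODonnell}. There is a universal $C_1$ such that every DNF $f$ of width at most $k$ satisfies
\[
\sum_{|S|>C_1k\log(1/\eta)}\hat f(S)^2\le\eta\qquad\text{for }0<\eta\le\tfrac12 .
\]
The same holds for a CNF, by passing to $1-f$. Take $\eta=\varepsilon/n^2$. By~\eqref{eq:parseval} and Fact~\ref{fact:square},
\[
\kappa[f]=\frac{\sum_S|S|(|S|-1)\hat f(S)^2}{\sum_S|S|\hat f(S)^2}\le C_1k\log\frac1\eta+\frac{n^2\eta}{\Var(f)}\le C_1k\log\frac{n^2}{\varepsilon}+1 .
\]
The same bound holds for $g$, and Proposition~\ref{prop:kappa} with $p=\frac12$ gives the inequality. For graph properties, take $D=2(v-2)$.
\end{proof}

\subsection{Monotone Graph Properties and the Proof of Theorem~\ref{thm:graphs}}

Here $\mu$ is uniform. We quote two recent results. The first is immediate from~\cite[Theorem 1.2]{CLL}, since the harmonic mean of two nonnegative numbers is at most twice either of them.

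\begin{theorem}[Chang--Liu--Liu~\cite{CLL}]\label{thm:CLL}
Any two increasing Boolean functions satisfy $\Cov(f,g)\ge\frac12\Var(g)\min_i\Inf_i[f]$.
\end{theorem}

The second is the case $p=\frac12$ of the lemma ``Capturing low Fourier levels'' in~\cite[Section 3]{OAI}.

\begin{theorem}[OpenAI~\cite{OAI}]\label{thm:OAI}
There is a universal $c_0>0$ such that, for all sufficiently large $v$, every Boolean function $f$ of graphs on $v$ vertices that is invariant under relabelling satisfies
\[
\sum_{1\le|S|\le c_0(\log v)^2}\hat f(S)^2\le5v^{-1/8}\,{\rm I}[f].
\]
\end{theorem}

For a general graph property, rare points with very many pivotal coordinates can make $\Delta$ large. We remove these points by the choice of $\mathcal U$ in Proposition~\ref{prop:swap}, and we must check that enough of the boundary survives.

Let $s_f(x)=\sum_i\partial_if(x)$ be the sensitivity of an increasing Boolean function $f$. Given $L>0$, call $i$ \emph{good for $f$ at $x$} if $\partial_if(x)=1$ and both $x^{(i\to0)}$ and $x^{(i\to1)}$ have sensitivity at most $L$. This property does not depend on $x_i$. Let ${\rm I}_L[f]$ be the expected number of good coordinates. The next lemma is a variant of the isoperimetric estimates in~\cite{EKLM}.

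\begin{lemma}\label{lem:truncate}
For every increasing Boolean function $f$ and all $L,d>0$,
\[
\sum_{|S|>d}\hat f(S)^2\le\frac{{\rm I}_L[f]}{2d}+\frac{2\,{\rm I}[f]}{\sqrt L}.
\]
\end{lemma}

\begin{proof}
Since $1-e^{-1}>\frac12$, identity~\eqref{eq:parseval} gives
\[
\frac12\sum_{|S|>d}\hat f(S)^2\le\sum_S\big(1-e^{-|S|/d}\big)\hat f(S)^2=\frac14\int_0^{1/d}\sum_{i=1}^n\E[\partial_if\cdot\partial_iP_tf]\,dt .
\]
As $\partial_iP_tf\le1$, the good coordinates contribute at most ${\rm I}_L[f]/(4d)$ to the right side.

If $i$ is pivotal but not good, one endpoint of the edge has sensitivity greater than $L$. The nonnegative product $\partial_if\cdot\partial_iP_tf$ takes the same value at both endpoints. By Cauchy--Schwarz and Fact~\ref{fact:gradient}, the remaining contribution is therefore at most
\begin{align*}
\frac12\int_0^\infty\E\Big[\one[s_f>L]\sum_i\partial_if\cdot\partial_iP_tf\Big]dt
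&\le\frac12\,\E\big[\one[s_f>L]\sqrt{s_f}\,\big]\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}\\
&\le\frac\pi4\cdot\frac{{\rm I}[f]}{\sqrt L}.
\end{align*}
Adding the two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
We may assume that $f$ and $g$ are nonconstant. All $n=\binom v2$ influences of $f$ are equal, so Theorem~\ref{thm:CLL} gives
\[
\Cov(f,g)\ge\Var(g)\,{\rm I}[f]/v^2,
\]
and the same holds with $f$ and $g$ exchanged. Because ${\rm I}[f]\ge4\Var(f)$, this settles all $v$ below any fixed bound. It also gives~\eqref{eq:graphs} unless
\begin{equation}\label{eq:small}
{\rm I}[f]\le(\log v)^4\,\Var(f)\qquad\text{and}\qquad{\rm I}[g]\le(\log v)^4\,\Var(g).
\end{equation}

Assume then that $v$ is large and~\eqref{eq:small} holds. Put $L=\sqrt v$ and $d=c_0(\log v)^2$. By Theorem~\ref{thm:OAI} and Lemma~\ref{lem:truncate},
\[
\frac{{\rm I}_L[f]}{2d}\ge\Var(f)-\big(5v^{-1/8}+2v^{-1/4}\big){\rm I}[f]\ge\frac12\Var(f).
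\]
Thus ${\rm I}_L[f]\ge d\,\Var(f)$, and likewise ${\rm I}_L[g]\ge d\,\Var(g)$.

Take $\mathcal U=\{s_f\le L\}\times\{s_g\le L\}$. The pair $(x,y)$ lies on an edge of $\Gamma[\mathcal U]$ in direction $i$ exactly when $x_i\ne y_i$ and $i$ is good both for $f$ at $x$ and for $g$ at $y$. By symmetry, a given coordinate is good for $f$ with probability $\alpha={\rm I}_L[f]/n$, and good for $g$ with probability $\beta={\rm I}_L[g]/n$. Hence
\[
W_{\mathcal U}=\tfrac14\,n\alpha\beta .
\]
Let $\alpha_{ij}$ be the probability that $i$ and $j$ are both good for $f$ at a random point, and define $\beta_{ij}$ in the same way for $g$. Where $i$ is good, at most $L$ coordinates are good. So $\sum_{j\ne i}\alpha_{ij}\le L\alpha$ and $\sum_{j\ne i}\beta_{ij}\le L\beta$. Count adjacent pairs at their common vertex, and apply Lemma~\ref{lem:orbits} with $D=2(v-2)\ge L^2$. This gives
\[
2\Delta_{\mathcal U}\le\sum_{i\ne j}\alpha_{ij}\beta_{ij}\le\frac{nL^2\alpha\beta}{D}\le4W_{\mathcal U}.
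\]
By Proposition~\ref{prop:swap},
\[
\Cov(f,g)\ge\frac{W_{\mathcal U}}5=\frac{{\rm I}_L[f]\,{\rm I}_L[g]}{20n}\ge\frac{c_0^2}{10}\,\Var(f)\Var(g)\,\frac{(\log v)^4}{v^2}.
\]

\emph{Sharpness.} For large $k$, let $v$ be the least integer with $\lambda:=\binom vk2^{-\binom k2}\ge1$. Then $k\le2\log_2v+1$, and $\lambda\le v/(v-k)$ by minimality, so $\lambda\to1$. Let $K$ count the $k$-cliques of $G(v,1/2)$, and let $J$ count its independent $k$-sets. Put
\[
f=\one[K\ge1],\qquad g=\one[J=0].
\]
These are monotone graph properties. By the Poisson approximation for cliques~\cite[Section 10.2]{AS}, both $\Prob[K=0]$ and $\Prob[J=0]$ tend to $1/e$. So both variances eventually exceed $\frac15$.

The functions $K-f=(K-1)_+$ and $(1-J)-g=-(J-1)_+$ are increasing. By bilinearity and the Harris--Kleitman inequality, $\Cov(f,g)\le\Cov(K,1-J)$. For $k$-sets $S$ and $T$, the events ``$S$ is a clique'' and ``$T$ is independent'' are independent if $|S\cap T|\le1$, and disjoint otherwise. For independent uniformly random $k$-sets $S,T$, we therefore get
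\[
\Cov(f,g)\le\lambda^2\,\Prob\big[|S\cap T|\ge2\big]\le\lambda^2\,\frac{\binom k2^2}{\binom v2}=O\left(\frac{(\log v)^4}{v^2}\right).\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

The semigroup proof of Chang and Chen~\cite{CC} applies to real-valued functions, so one may ask whether Theorem~\ref{thm:main} does too. The natural extension replaces $\Inf_i[f]$ by $\E[\partial_if]$, and replaces the probability in the definition of $\Delta$ by the expected negative part of $\partial_{ij}f(X)\,\partial_{ij}g(Y)$.

This extension is false, even up to a constant. Under the uniform measure, take
\[
f(x)=2^n\prod_{i=1}^nx_i,\qquad g(x)=\min\{|x|,T\},\qquad T=\big\lceil n/2+\sqrt{n\log n}\,\big\rceil .
\]
Then $W=(1+o(1))n/2$. We have $\partial_{ij}f\ge0$ and $\E[\partial_{ij}f]=4$. By Hoeffding's inequality, $\partial_{ij}g$ equals $-1$ with probability at most $n^{-2}$, and it is $0$ otherwise. Hence $\Delta=O(1)$. However,
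\[
\Cov(f,g)=T-\E g=O\big(\sqrt{n\log n}\big)=o(W).
\]
So once the sign condition is allowed to fail even slightly, a proof has to use more than monotonicity and second derivatives. Ours uses Boolean values in Fact~\ref{fact:C4} and Lemma~\ref{lem:rank}.

Theorem~\ref{thm:matching} does hold for real-valued functions, and it suggests a further strengthening of the Harris--Kleitman inequality, which we have not been able to settle.

\begin{prob}
Let $\mathcal P$ be a partition of $\{0,1\}^n$ into subcubes. Is it true that
\[
\Cov\big(\E[f\mid\mathcal P],\,\E[g\mid\mathcal P]\big)\ge0
\]
for all increasing $f,g$ and all product measures?
\end{prob}

If $\mathcal P$ consists of the leaves of a decision tree, the usual martingale proof of Harris's inequality gives a positive answer; see Gladkov~\cite{Gladkov} for inequalities of this kind. Theorem~\ref{thm:matching} gives a positive answer when all parts have dimension at most one. Such partitions need not come from decision trees. An example is the partition of $\{0,1\}^3$ into $000$, $111$, $01{*}$, ${*}01$ and $1{*}0$.

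\end{document}
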